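# The Worst-Case Sample Cost of Adaptive Queries in Distributed Training with a Public Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distributed training run evaluates many averages over its dataset, each chosen in view of earlier results. We determine, up to logarithmic factors, how many samples are needed in the worst case to keep every result within $\alpha\le 1/10$ of its population value.**

Consider $P$ learners that run for $N$ communication rounds, take $K$ local steps per round, and evaluate $d$ bounded averages per step. The number of samples is

$$\min\Big\{\frac{NK}{\alpha^2},\ \ N\Big(\frac{\sqrt{Kd}}{\alpha}+\frac1{\alpha^2}\Big),\ \ \frac{\sqrt{NPKd}}{\alpha}+\frac1{\alpha^2}\Big\}.$$

The main result is the lower bound. It holds for a deterministic, public procedure with no side information about the distribution, against computationally unbounded methods that know both the procedure and the prior. For one learner with $k$ queries it is $\Omega(\sqrt k/\alpha+1/\alpha^2)$. For unrestricted finite data domains, this settles the Bayesian, or balanced, version of adaptive data analysis up to logarithms.

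For $k$ at least a constant times $1/\alpha^2$, we also obtain a risk minimization problem that $k$ statistical queries of tolerance $\alpha$ solve, but that requires $\Omega(\sqrt k/\alpha)$ samples by any method. The hard instances use data points whose length is exponential in the number of queries.

## I. Introduction

In $K$-step model averaging, $P$ learners train separately and combine their models every $K$ steps. Cong et al. [4] study such an algorithm, AAVG, and obtain their best validation accuracy with the sparsest communication. Their convergence analysis covers the expected risk when the gradients are unbiased, as they are on fresh samples. Their experiments make a hundred or more passes over one training set. This leaves two questions. How much data makes such a run behave as it would on the population? Does the amount depend on how often the learners communicate?

Adaptive data analysis studies the first question for a single learner. If $k$ averages are fixed in advance, $O(\log k/\alpha^2)$ samples estimate all of them to within $\alpha$. If they are chosen adaptively, $\tilde O(\sqrt k/\alpha^2)$ samples suffice [5], [1], and $\Omega(\sqrt k/\alpha)$ are necessary [10], [15] (see also [13]). Here $\tilde O$ hides logarithmic factors.

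That lower bound does not apply to a training algorithm. Its adversary knows the population and keeps secrets from whoever answers the queries. A training algorithm is public code, and it learns about the population only through the answers it receives.

Elder [7] raised this objection and proposed a Bayesian model in which both sides share a prior. He showed that a large family of answering methods needs about $k^{1/4}$ samples, which leaves room for a better method with logarithmic cost. Nissim, Stemmer and Tsfadia [14] proved a $\sqrt k$ bound for a related *balanced* model, but only against efficient methods and under public-key assumptions. They also showed that balanced attacks with the structure of the known ones imply public-key cryptography. To our knowledge, no unconditional lower bound polynomial in $k$ was known against all methods in either model.

We prove that making the algorithm public does not reduce the worst-case cost, apart from logarithms. Our contributions are as follows.

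- We give a deterministic public procedure with $k$ queries that requires $\Omega(\sqrt k/\alpha+1/\alpha^2)$ samples. The answering method may know the prior, inspect every branch of the procedure, and compute without limit.
- We determine the cost, up to logarithms, for every $P$, $K$, $N$ and $d$. In particular, $r$ equal batches with $k$ queries in total require $\Omega(\min\{r/\alpha^2,\sqrt k/\alpha+1/\alpha^2\})$ samples. Lyu and Talwar [13] obtained $\Omega(\sqrt r/(\alpha^2\log(1/\alpha)))$ with $O(r)$ batches and $r/\alpha^2$ queries, using an adversary that knows the population.
- We show that the $\sqrt k$ cost of running a statistical query algorithm [12] on samples can be inherent in the learning problem, so that no change of algorithm avoids it.

The proof builds on fingerprinting [17], [2]. Scoring data points and removing those with high scores comes from [10], [15], and the use of a Beta prior comes from [16]. In those interactive attacks the adversary keeps the scores. Here each data point keeps its own score, and holds no information about the branches on which that score has grown too large. The population mean of the score, which our procedure cannot know, is extracted from the answers themselves.

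Section II gives the model and the main theorem; Section III constructs the public procedure and proves the lower bound; Section IV derives the learning problem; Section V proves the upper bound; Section VI discusses communication frequency; and Section VII concludes.

## II. Distributed training as adaptive querying

Let $D$ be a distribution on a finite set $\mathcal X$, and let $S$ consist of $n$ independent draws from $D$. A *query* is a function $q:\mathcal X\to[-1,1]$. We write $q(D)$ for its mean and $q(S)$ for its sample average.

A *procedure* has $P$ learners and runs for $N$ rounds. In a round, each learner takes $K$ steps. In a step, it submits $d$ queries and receives $d$ real answers. A query may depend on all answers from earlier rounds, and on the same learner's answers at earlier steps of the current round. The total number of queries is $k=NPKd$. A transcript is *accurate* if every answer is within $\alpha$ of $q(D)$.

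For example, $K$-step model averaging in $\mathbb R^d$ with bounded gradient coordinates is such a procedure. Its queries are the coordinates of the gradient at the learner's current weights.

We compare two sample sizes.

**The public cost $n_{\rm pub}$.** The procedure is deterministic, and $D$ is drawn from a prior. A *simulator* knows the procedure and the prior, receives $S$, and outputs a whole transcript at once. It may be randomized and has unlimited computing power. We let $n_{\rm pub}$ be the least $n$ such that, for every finite domain, prior and procedure, some simulator is accurate with probability at least $3/4$.

**The adversarial cost $n_{\rm adv}$.** The procedure may be randomized and may depend on $D$. A *mechanism* knows only $S$ and answers the queries as they arrive. We let $n_{\rm adv}$ be the least $n$ such that, for every finite domain, some mechanism is accurate with probability at least $3/4$ for all $D$ and all procedures.

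Every mechanism yields a simulator, so $n_{\rm pub}\le n_{\rm adv}$. Define

$$\Phi=\min\Big\{\frac{NK}{\alpha^2},\ \ N\Big(\frac{\sqrt{Kd}}{\alpha}+\frac1{\alpha^2}\Big),\ \ \frac{\sqrt{k}}{\alpha}+\frac1{\alpha^2}\Big\}.$$

**Theorem 1.** *There are absolute constants $c_1,C_1>0$ such that, for all positive integers $P,K,N,d$ and all $0<\alpha\le1/10$,*

$$\frac{c_1\,\Phi}{\sqrt{\ln(2NP)}}\ \le\ n_{\rm pub}\ \le\ n_{\rm adv}\ \le\ \Phi\cdot\big(\ln(k/\alpha)\big)^{C_1}.$$

*The lower bound uses data points with $2^{O(k)}$ coordinates.*

For $N=P=1$ the lower bound loses no logarithm. Taking $d=1$ gives the first bound listed in Section I, and taking $K=r$ gives the second. A deterministic public procedure has no information that the simulator lacks, so the bound applies in the models of [7] and [14] when the domain and the adversary's running time are unrestricted.

## III. A public procedure that exhausts the sample

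Set

$$R=\lceil N/2\rceil,\qquad T=\lceil K/2\rceil,\qquad \kappa=RPTd\ge k/4,$$

$$h=\sqrt{2Td\ln(16RP)},\qquad H=8\sqrt\kappa,\qquad c_0=10^{-10},\qquad \lambda=c_0/\alpha^2 .$$

Since $\ln(16y)\le y\ln 16$ for $y\ge1$, we have $2\le h\le H/3$.

### A. The procedure and the prior

The procedure has $R$ *epochs*. Epoch $r$ starts with round $2r-1$, in which each learner takes $T$ *probe* steps. Every probe step except the last is followed by a *local centering* step. If $r<R$, round $2r$ consists of one *global centering* step. This uses at most $N$ rounds of at most $K$ steps. Unused query slots are filled with the zero function and ignored.

The procedure keeps only the sign of each answer, with $\operatorname{sgn}0=1$. A *run* is an assignment of signs to the used slots. There are $\kappa$ probe slots and at most $\kappa$ centering slots, so there are at most $4^\kappa$ runs.

A *node* is a probe slot together with all the signs that its learner has seen on reaching it. Let $V$ be the set of nodes. Each run visits $\kappa$ distinct nodes. A *record* is a vector $c\in\{-1,1\}^V$.

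Fix a run. We use the following notation.

- $V_t^{r,j}$ is the set of $d$ nodes in probe step $t$ of learner $j$ in epoch $r$.
- $a_v$ is the sign that the run assigns to the probe at $v$.
- $b_t^{r,j}$ is $h$ times the sum of the $d$ signs in the local centering step after probe step $t$. We set $b_T^{r,j}=0$.
- $\bar b_r$ is $H$ times the sum of the $Pd$ signs in round $2r$.

The *local* and *global scores* of a record start from $Z_0^{r,j}=\bar Z_0=0$ and satisfy

$$Z_t^{r,j}=Z_{t-1}^{r,j}+\sum_{v\in V_t^{r,j}}a_vc_v-b_t^{r,j},\qquad \bar Z_r=\bar Z_{r-1}+\sum_{j=1}^P Z_T^{r,j}-\bar b_r .$$

Each centering step completes a *check*. The local checks are $|Z_t^{r,j}|\le3h$ for $t<T$. The global checks are $|\bar Z_r|\le 3H$ for $r<R$.

A record is *active* at a slot if it passes all checks completed in earlier rounds, and all checks completed by that slot's learner at earlier steps of the current round. Thus activity depends only on the record and on signs the learner has seen. Alg. 1 lists the queries. Each query is zero on records that are inactive at its slot.

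**Algorithm 1** Probe-and-center $(P,T,R,d)$

```
1: for r = 1,...,R do
2:    for j = 1,...,P in parallel do
3:       for t = 1,...,T do
4:          ask c_v for each v in V_t^{r,j}
5:          if t < T then ask, for l = 1,...,d,
               sgn( Z_{t-1}^{r,j} + sum_{v in V_t^{r,j}} a_v c_v - (2l-1-d) h )
6:       end for
7:    end for; exchange all signs
8:    if r < R then ask, for l = 1,...,Pd (d per learner),
         sgn( Zbar_{r-1} + sum_j Z_T^{r,j} - (2l-1-Pd) H ); exchange all signs
9: end for
```

The prior draws independent biases $p_v\in(-1,1)$, $v\in V$, with $(1+p_v)/2\sim{\rm Beta}(\lambda,\lambda)$. Given $p$, a random record has independent coordinates with $\mathbb Ec_v=p_v$. The *data point* $x\in\{-1,0,1\}^V$ is the masked record:

$$x_v=\begin{cases}c_v&\text{if }c\text{ is active at }v,\\0&\text{otherwise.}\end{cases}$$

We let $D$ be the law of $x$ given $p$. The simulator sees only masked records.

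For a sample $S$, let $m_v$ be the number of its points with $x_v\ne0$, and let $s_v$ be the sum of their entries at $v$. The *total excess* of a run is

$$X=\sum_v a_v(s_v-m_vp_v).$$

Here and below, $\sum_v$ ranges over the $\kappa$ nodes of the run. We will show that accuracy forces $X$ to be large, while the checks limit what each sample point can contribute to it.

**Lemma 1.** *Every query in Alg. 1 is a function of $x$. If a run is chosen from $S$ and independent coins, then with probability at least $15/16$,*

$$X\ \ge\ 2\lambda\sum_va_vp_v-4\sqrt{\kappa(n+2\lambda)}. \tag{1}$$

*Proof.* To decide whether $c$ is active at a slot, go through the relevant checks round by round. Within a round go learner by learner, in the order of the steps, and stop at the first failure. Every coordinate read in this way belongs to a node where $c$ is active. If no check fails, the same holds for the other coordinates that the query uses. Hence the query is a function of $x$.

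The same reading rule shows that changing masked coordinates of $c$ does not change $x$. The records that produce a given data point $x$ are therefore exactly those that agree with its nonzero entries. Its likelihood is

$$\prod_{v\in V:\,x_v\ne0}\frac{1+x_vp_v}{2}.$$

Given $S$, the biases are thus independent, and $(1+p_v)/2$ is Beta with parameters $\lambda+(m_v\pm s_v)/2$. In particular $p_v$ has conditional mean $s_v/(m_v+2\lambda)$ and conditional variance at most $1/(m_v+2\lambda)$.

Conditioning on $S$ and the coins fixes the run. Then

$$X-2\lambda\sum_va_vp_v=\sum_va_v\big(s_v-(m_v+2\lambda)p_v\big)$$

has mean zero and variance at most $\kappa(n+2\lambda)$. Chebyshev's inequality gives (1). □

Lemma 1 conditions on the entire sample, including its entries on all other branches. This is why the simulator cannot escape (1) by looking ahead.

### B. Tracking the population

Fix $p$ and a run. The run is *valid* if each query with $|q(D)|>\alpha$ receives the sign of $q(D)$. An accurate transcript gives a valid run. Define the centered sums

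$$M_t^{r,j}=\sum_{t'\le t}\ \sum_{v\in V_{t'}^{r,j}}a_v(c_v-p_v),\qquad \bar M_r=\sum_{r'\le r}\sum_{j}M_T^{r',j}.$$

The *centering errors* $e_t^{r,j}=Z_t^{r,j}-M_t^{r,j}$ and $\bar e_r=\bar Z_r-\bar M_r$ do not depend on the record.

Call a record *typical* if all $|M_t^{r,j}|\le h$ and all $|\bar M_r|\le H$. By Hoeffding's maximal inequality, a random record fails to be typical with probability at most

$$2RP\,e^{-h^2/(2Td)}+2e^{-H^2/(2\kappa)}=\tfrac18+2e^{-32}<\tfrac14. \tag{2}$$

**Lemma 2.** *In a valid run, $|e_t^{r,j}|\le2h$ for $t<T$ and $|\bar e_r|\le2H$ for $r<R$. Typical records are active at every slot.*

*Proof.* We start with an elementary fact. Let $u>0$, $y\in\mathbb R$ and $\theta_l=(2l-1-m)u$ for $l=1,\dots,m$. Suppose signs $\sigma_l$ satisfy $\sigma_l=\operatorname{sgn}(y-\theta_l)$ whenever $|y-\theta_l|>u$, and put $b=u\sum_l\sigma_l$. Then

$$|y|\le(m+2)u\quad\Longrightarrow\quad|y-b|\le2u. \tag{3}$$

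To see this, let $i$ be the number of thresholds below $y-u$, so that $b\ge(2i-m)u$. If $i=m$, then $y-b\le2u$ by the bound on $y$. Otherwise $\theta_{i+1}\ge y-u$, which again gives $b\ge y-2u$. The other direction is symmetric.

Now use induction over the centering steps in time order. If the earlier errors obey their bounds, typical records pass all earlier checks and are active.

Consider the local centering step after probe step $t$, and drop the superscripts. Put $y=e_{t-1}+\sum_{v\in V_t}a_vp_v$, so that $|y|\le2h+d\le(d+2)h$. On a typical record, query $l$ equals $\operatorname{sgn}(M_t+y-\theta_l)$, with $u=h$ and $m=d$.

If $|y-\theta_l|>h$, this value is $\operatorname{sgn}(y-\theta_l)$. By (2), the mean of the query has the same sign and has magnitude at least $1/2>\alpha$. Validity forces the run to assign that sign. Since $e_t=y-b_t$, (3) gives $|e_t|\le2h$.

For a global centering step, note that $|e_T^{r,j}|\le2h+d\le dH$. So $y=\bar e_{r-1}+\sum_je_T^{r,j}$ satisfies $|y|\le(Pd+2)H$. On a typical record, query $l$ equals $\operatorname{sgn}(\bar M_r+y-\theta_l)$, with $u=H$ and $m=Pd$. The same argument gives $|\bar e_r|=|y-\bar b_r|\le2H$. □

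A simulator could try to steer the procedure toward nodes with small biases. The next lemma rules this out.

**Lemma 3.** *With probability at least $1-10^{-\kappa}$ over $p$, every valid run satisfies $\sum_va_vp_v\ge2\alpha\kappa$.*

*Proof.* The density of $p_v$ at $z$ is

$$\frac{\Gamma(\lambda+1/2)}{\sqrt\pi\,\Gamma(\lambda)}(1-z^2)^{\lambda-1}.$$

Log-convexity of $\Gamma$ gives $\Gamma(\lambda+1/2)\le\sqrt\lambda\,\Gamma(\lambda)$. For $|z|\le0.6$ the density is therefore at most $\sqrt\lambda/(0.64\sqrt\pi)\le\sqrt\lambda$. Hence

$$\Pr(|p_v|<6\alpha)\le12\alpha\sqrt\lambda=12\cdot10^{-5}.$$

The probability that some run has $|p_v|<6\alpha$ at half or more of its nodes is at most $4^\kappa2^\kappa(12\cdot10^{-5})^{\kappa/2}\le10^{-\kappa}$. Suppose this does not happen, and take a valid run.

Activity at $v$ does not depend on $c_v$. So the probe at $v$ has mean $p_v\Pr(\text{active at }v)$, and the second factor is at least $3/4$ by Lemma 2. It follows that $a_vp_v=|p_v|$ whenever $|p_v|>2\alpha$. Thus every term is at least $-2\alpha$, and at least half of the terms are at least $6\alpha$. □

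### C. Bounding the contribution of the sample

**Lemma 4.** *For every $p$, with probability at least $1-2(4/e^2)^\kappa$ over the $n$ records, every valid run satisfies*

$$X\le6nH+\min\Big\{2\kappa\sqrt{\frac nR},\ \ 6nPh+2\kappa\sqrt{\frac n{RT}}\Big\}. \tag{4}$$

*Proof.* Let $c^1,\dots,c^n$ be the unmasked records. Given a run, let $\tau(i,r,j)$ be the first $t<T$ at which $c^i$ fails the local check of learner $j$ in epoch $r$. Set it to $T$ if there is no such $t$.

Let $\rho_i$ be the last epoch at whose start $c^i$ is active, and write $\tau_{ij}=\tau(i,\rho_i,j)$. The record is active at all probes before epoch $\rho_i$. Within that epoch, it is active for learner $j$ exactly at probe steps $1,\dots,\tau_{ij}$. It is inactive in later epochs. Therefore

$$X=\sum_i\bar M_{\rho_i-1}(c^i)+A,\qquad A=\sum_{i,j}M^{\rho_i,j}_{\tau_{ij}}(c^i).$$

Let $B$ be the part of $A$ that comes from the last active steps:

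$$B=\sum_{i,j}\Big(M^{\rho_i,j}_{\tau_{ij}}(c^i)-M^{\rho_i,j}_{\tau_{ij}-1}(c^i)\Big).$$

In a valid run, the checks passed by $c^i$ and Lemma 2 give $\bar M_{\rho_i-1}(c^i)\le5H$ and $M^{\rho_i,j}_{\tau_{ij}-1}(c^i)\le5h$. Hence

$$X\le5nH+A,\qquad A\le5nPh+B. \tag{5}$$

We bound $A$ and $B$ for all runs at once.

First fix a run and arbitrary deterministic epochs $\rho_1,\dots,\rho_n$. Each $\tau(i,\rho_i,j)$ is a stopping time for the corresponding local sum. By Hoeffding's lemma and optional stopping, the stopped sum $M$ satisfies $\mathbb Ee^{zM}\le e^{z^2Td/2}$ for all real $z$. The $nP$ stopped sums are independent, so their total exceeds $y$ with probability at most $e^{-y^2/(2nPTd)}$.

There are at most $4^\kappa R^n$ choices of the run and the epochs. Except with probability $(4/e^2)^\kappa$, every run therefore has

$$A\le\sqrt{2nPTd\,(2\kappa+n\ln R)}\le2\kappa\sqrt{n/R}+nH.$$

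Next fix deterministic values of the $\tau_{ij}$ as well. The sum defining $B$ then has $nPd$ independent centered terms, each with range of length 2. There are at most $4^\kappa R^nT^{nP}$ choices. Except with probability $(4/e^2)^\kappa$, every run has

$$B\le\sqrt{2nPd\,(2\kappa+n\ln R+nP\ln T)}\le2\kappa\sqrt{n/(RT)}+nH+nPh.$$

Substituting these two bounds into (5) gives (4). □

*Proof of the lower bound in Theorem 1.* First consider one query on a $\pm1$ variable whose mean is $2\alpha$ or $-2\alpha$ with equal probability. An accurate answer identifies the mean. The two laws have Kullback–Leibler divergence at most $9\alpha^2$, so Pinsker's inequality gives

$$n_{\rm pub}\ge\frac1{18\alpha^2}. \tag{6}$$

If $\kappa<32/c_0$, then $\Phi=O(1/\alpha^2)$ and (6) suffices.

Now let $\kappa\ge32/c_0$, and suppose a simulator for Alg. 1 is accurate with probability at least $3/4$. With positive probability, its run is valid and the conclusions of Lemmas 1, 3 and 4 all hold. Lemmas 1 and 3 then give

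$$X\ \ge\ \frac{4c_0\kappa}{\alpha}-4\sqrt{2\kappa\lambda}-4\sqrt{\kappa n}\ \ge\ \frac{3c_0\kappa}{\alpha}-nH .$$

Together with (4), this yields

$$\frac{3c_0\kappa}{\alpha}\le7nH+\min\Big\{2\kappa\sqrt{\frac nR},\ \ 6nPh+2\kappa\sqrt{\frac n{RT}}\Big\}.$$

If $7nH\ge c_0\kappa/\alpha$, then $n\ge c_0\sqrt\kappa/(56\alpha)$. Otherwise both entries of the minimum are at least $2c_0\kappa/\alpha$, and so

$$n\ge\frac{c_0^2R}{\alpha^2}\qquad\text{and}\qquad n\ge\min\Big\{\frac{c_0R\sqrt{Td}}{6\alpha\sqrt{2\ln(16RP)}},\ \ \frac{c_0^2RT}{4\alpha^2}\Big\}.$$

Take $n=n_{\rm pub}$. In the first case, (6) completes the third term of $\Phi$. In the second case we obtain the smaller of its first two terms. In both cases the loss is at most a constant times $\sqrt{\ln(2NP)}$. □

The proof uses only validity. The bound therefore holds even if the simulator reports just the sign of each mean, and may err on means of magnitude at most $\alpha$.

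There is no conflict with the cryptographic barrier of [14]. That barrier concerns attacks in which the adversary can predict an answer that the mechanism gets wrong. Alg. 1 never learns which answer is wrong.

## IV. A learning problem that needs few queries and many samples

Theorem 1 shows that one procedure is expensive to simulate. A different algorithm might still reach that procedure's goal cheaply. We now give a goal for which this is impossible. For a loss $f(w;x)$, write $F(w)=\mathbb E_{x\sim D}f(w;x)$.

**Theorem 2.** *There are absolute constants $c_2,C_2>0$ with the following property. For $0<\alpha\le1/10$ and $k\ge C_2/\alpha^2$, there are a set $\mathcal W$ of at most $2^k$ models, a loss with values in $\{0,1\}$, and a family $\mathcal D$ of distributions on data points with $2^{O(k)}$ coordinates, such that:*

1. *One deterministic procedure with at most $k$ queries returns $w\in\mathcal W$ with $F(w)\le1/8$, for every $D\in\mathcal D$ and all answers accurate to within $\alpha$.*
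2. *For every algorithm that maps $n\le c_2\sqrt k/\alpha$ samples to a model $w\in\mathcal W$, there is a $D\in\mathcal D$ on which $F(w)\ge7/8$ with probability at least $9/10$.*

*Proof.* Use Section III with $N=P=d=1$ and $K=k$. Then $\kappa=T$ and $h=\sqrt{2T\ln16}$. Choose $C_2$ so that $\alpha T\ge10h$ and $T\ge128/c_0$. The global condition for typicality now follows from the local one, so a record is typical with probability at least $7/8$.

Let $\mathcal W$ be the set of runs with $\sum_tb_t\ge\alpha T$. This condition does not involve $p$. Let $f(w;x)=1$ if $x$ is zero at the last node of the run $w$, and let $f(w;x)=0$ otherwise. Let $\mathcal D$ consist of the distributions whose biases satisfy the conclusion of Lemma 3.

For part 1, run Alg. 1 and return the run. By Lemma 2, its risk is at most $1/8$ and $|e_T|\le3h$. It belongs to $\mathcal W$ because

$$\sum_tb_t=\sum_va_vp_v-e_T\ge2\alpha T-3h\ge\alpha T.$$

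For part 2, draw $p$ from the prior, and suppose the output $w\in\mathcal W$ has $F(w)<7/8$. Then some typical record is active at its last node. This implies $|e_t|\le4h$ for $t<T$, and $|e_T|\le5h$. Consequently

$$\sum_va_vp_v\ge\alpha T-5h\ge\alpha T/2.$$

A sample point whose last active probe is step $\tau$ contributes $M_\tau$ to $X$, and

$$M_\tau\le|Z_{\tau-1}|+|e_{\tau-1}|+2\le8h.$$

If (1) also holds, then

$$8nh\ \ge\ X\ \ge\ \frac{c_0T}{\alpha}-4\sqrt{2T\lambda}-4\sqrt{Tn}\ \ge\ \frac{c_0T}{2\alpha}-4n\sqrt T .$$

This is false for $n\le c_2\sqrt k/\alpha$ when $c_2$ is small enough. So $F(w)<7/8$ has probability at most $1/16$. Conditioning the prior on $\mathcal D$ raises this to at most $(1/16)/(1-10^{-T})<1/10$. Some $D\in\mathcal D$ does no better than this average. □

## V. Matching the bound with three data schedules

The upper bound needs a mechanism for one learner with rate $\tilde O(\sqrt k/\alpha+1/\alpha^2)$. This rate is the subject of recent work by Gribelyuk et al. [8], and we claim no novelty for it. We include a proof to keep Theorem 1 self-contained. It combines the posterior argument of Jung et al. [11] with a mistake bound in the style of [9].

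We use the sparse vector algorithm [6, Section 3.6]. It receives up to $k$ adaptively chosen queries $g$, has a threshold $\theta$, and either *fires* or declines on each query. It stops after $J$ firings. Let $\varepsilon,\delta<1/4$, and give it a dataset $S$ of size at least

$$\frac{C\sqrt{J\ln(1/\delta)}\,\ln(k/\delta)}{\eta\varepsilon}, \tag{7}$$

where $C$ is an absolute constant. Then it is $(\varepsilon,\delta)$-differentially private. With probability at least $1-\delta$, it fires only when $g(S)\ge\theta-\eta$ and declines only when $g(S)\le\theta+\eta$.

**Lemma 5.** *With $(\sqrt k/\alpha+1/\alpha^2)\,{\rm polylog}(k/(\alpha\beta))$ samples, a mechanism can answer any $k$ adaptive queries to within $\alpha$ with probability at least $1-\beta$.*

*Proof.* It is enough to return, for each query $g$, a sign $s$ with $s\,g(D)\ge-\alpha$. Bisection on $\theta$ with the queries $(q-\theta)/2$ then estimates $q(D)$ to within $3\alpha$ using $O(\log(1/\alpha))$ signs.

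*The mechanism.* Let $L$ be the least positive integer with $22L\,2^{-L-2}\le\alpha$. Put

$$\varepsilon_\ell=2^{-\ell-2},\qquad\eta=\varepsilon_L,\qquad\delta=\eta\beta/(4L).$$

Split the sample into blocks $S_1,\dots,S_L$. Block $\ell$ runs sparse vector with parameters $(\varepsilon_\ell,\delta,\eta)$ and threshold $8\eta\ell$. The budgets are $J_1=k+1$ and $J_\ell=6\varepsilon_\ell^2/\eta^2$ for $\ell\ge2$. Since $L=O(\log(1/\alpha))$ and $\eta\ge\alpha/(44L)$, (7) gives the claimed total size.

For $\ell\ge2$, keep a weight function $\omega_\ell:\mathcal X\to[e^{-3\varepsilon_\ell},e^{3\varepsilon_\ell}]$, initially equal to 1. Given $g$, set $g^L=g/2$ and $g^{\ell-1}=\omega_\ell g^\ell$. These functions are bounded by $e^{3/8}/2<1$.

Set $s^0=-1$. For $\ell=1,\dots,L$, submit $-s^{\ell-1}g^\ell$ to block $\ell$.

- If it declines, set $s^\ell=s^{\ell-1}$.
- If it fires, set $s^\ell=-s^{\ell-1}$. For $\ell\ge2$, also replace $\omega_\ell$ for later queries by $\omega_\ell+\eta s^\ell g^\ell$, clipped pointwise to its range.

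Return $s^L$, and then halt if any budget has been reached.

When block $\ell$ meets its accuracy guarantee, $s^\ell g^\ell(S_\ell)\ge-8\eta\ell-\eta$ for every query, and $s^\ell g^\ell(S_\ell)\ge8\eta\ell-\eta$ at every firing.

*Passing to the population.* Fix the coins of the procedure. Let $Y$ be the list of all signs $s^\ell$ in the interaction. It determines all the functions $g^\ell$, and it is $(\varepsilon_\ell,\delta)$-differentially private with respect to $S_\ell$.

For a uniformly chosen entry $z$ of $S_\ell$, put $\nu_\ell(x)=\Pr(Y\mid z=x)/\Pr(Y)$. By Bayes' rule,

$$\mathbb E[g^\ell(S_\ell)\mid Y]=(\nu_\ell g^\ell)(D).$$

Let $\pi_\ell$ be $\nu_\ell$ clipped to $[e^{-\varepsilon_\ell},e^{\varepsilon_\ell}]$. For each $x$, privacy gives

$$\sum_Y\big(\Pr(Y\mid z=x)-e^{\varepsilon_\ell}\Pr(Y)\big)_+\le\delta,$$

and the same holds with the two laws exchanged. Hence $\mathbb E\big[|\nu_\ell-\pi_\ell|(D)\big]\le2\delta$. The quantity

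$$|\nu_\ell-\pi_\ell|(D)+2\Pr(\text{block }\ell\text{ misses its guarantee}\mid Y)$$

therefore has mean at most $4\delta$. By Markov's inequality, with probability at least $1-\beta$ it is at most $\eta$ for all $\ell$. For such $Y$,

$$s^\ell(\pi_\ell g^\ell)(D)\ge-8\eta\ell-2\eta\ \text{ always},\qquad s^\ell(\pi_\ell g^\ell)(D)\ge8\eta\ell-2\eta\ \text{ at firings}. \tag{8}$$

*No budget is reached.* Fix such a $Y$ and $\ell\ge2$. The function $\omega^*=\pi_\ell/\pi_{\ell-1}$ takes values in the range allowed for $\omega_\ell$. At a firing of block $\ell$, add the second inequality of (8) for $\ell$ to the first for $\ell-1$. This gives

$$\big(\pi_{\ell-1}\,s^\ell g^\ell\,(\omega^*-\omega_\ell)\big)(D)\ge4\eta .$$

Each firing thus lowers the potential $\big(\pi_{\ell-1}(\omega_\ell-\omega^*)^2\big)(D)$ by at least $8\eta^2-2\eta^2$, and clipping cannot raise it. The potential starts at no more than $2(4\varepsilon_\ell)^2$. So block $\ell$ fires fewer than $J_\ell$ times. Block 1 cannot reach its budget either.

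Finally, $|\pi_L-1|\le2\eta$, so (8) gives $s^Lg(D)\ge-16\eta L-6\eta\ge-\alpha$. □

*Proof of the upper bound in Theorem 1.* Each term of $\Phi$ comes from one schedule.

*Fresh data for each step.* Use $NK$ blocks, each shared by all learners. The $Pd$ queries of a step are independent of its block. Sample averages on blocks of size $O(\ln(8k)/\alpha^2)$ suffice, by Hoeffding's inequality.

*Fresh data for each round.* Use $N$ blocks. In a round, give each learner its own copy of the mechanism in Lemma 5, with independent noise, on the same block. Conditioned on earlier rounds, each learner makes $Kd$ adaptive queries to a fresh sample and sees no other copy. Take $\beta=1/(4NP)$ and apply a union bound.

*One dataset throughout.* Apply Lemma 5 with $\beta=1/4$ to all $k$ queries. □

## VI. Discussion on communication frequency

Theorem 1 shows that one of the three schedules in Tab. I is always optimal in the worst case, up to logarithms.

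| Data is replaced | Samples, up to logarithms | Dependence on $K$ at fixed $NK$ |
|---|---|---|
| every step | $NK/\alpha^2$ | none |
| every round | $N(\sqrt{Kd}/\alpha+1/\alpha^2)$ | decreasing |
| never | $\sqrt{NPKd}/\alpha+1/\alpha^2$ | none |

TABLE I: The three data schedules

For constant $\alpha$, the cost simplifies to

$$\Phi\asymp\min\Big\{NK,\ \sqrt{NKd\cdot\min\{N,P\}}\Big\}.$$

Hold the number of steps $NK$ fixed, as Cong et al. [4] do in their analysis of the averaging interval. Sparser communication lowers this expression precisely in the range $N\le P$ and $K\ge d$. There, multiplying $K$ by four halves it. Outside that range it does not depend on the communication frequency.

These are worst-case statements over all procedures with a given communication pattern. The upper bound applies to model averaging with gradient estimates supplied as in Section V. The lower bound is attained by Alg. 1, and we do not claim that AAVG attains it. The experiments of [4] have $K$ far below $d$, so this formula does not account for the benefit of sparse averaging observed there.

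## VII. Conclusion and future work

The square-root cost of adaptivity does not require an adversary with secret knowledge. A deterministic public procedure incurs it, and there are risk minimization problems, solved by $k$ statistical queries, on which every algorithm incurs it. For distributed procedures, the worst-case cost is, up to logarithms, that of the best of three schedules: replacing the data every step, every round, or never.

Our hard data points store an entry for every node of the procedure and are exponentially long. They cannot be made very short, because $\tilde O(\sqrt{\log|\mathcal X|}\,\log k/\alpha^3)$ samples always suffice [1]. Whether a public procedure can force a polynomial cost with data points of polynomial length remains open.
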